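\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{frontmatter}
\title{Sharp two-sided bounds for the local time-decoupled squared Wasserstein-2 loss in dynamical systems with uncertain parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xia, Shen, Maini, Gaffney and Mogilner bounded the local time-decoupled squared Wasserstein-2 ($W_2$) loss from above by the squared $W_2$ error of the parameter distribution, a neighborhood bias and a sampling error. Under their assumptions, we remove the bias and determine the sampling error, whose stated form needs a correction for noisy systems. We then prove a converse for ordinary differential equations with $d$ states and $\ell$ parameters. Under a rank condition on the sensitivity matrix, the population loss controls $W_2^{2+(\ell-d)_+}$ for parameter densities bounded above and below on a small cube. No smooth system admits a smaller power. The rank condition can be met exactly when $\ell\le 2d+1$, and for $\ell\ge 2d+2$ no smooth system admits any power.
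\end{abstract}

\begin{highlights}
\item The upper bound for the loss holds without a neighborhood bias. Its sampling term is optimal, up to a logarithm in dimension four.
\item The best power of the parameter error that the loss can control is $2+(\ell-d)_+$ when $\ell\le 2d+1$. There is no such power when $\ell\ge 2d+2$.
\end{highlights}
\end{frontmatter}

\section{Introduction}

When a dynamical system is observed in many individuals, its parameters often vary from one individual to the next, and the object to be inferred is their distribution. A basic instance is the ordinary differential equation (ODE)
\begin{equation}\label{ode}
\mathrm{d}X(t)=f(X(t),t;\theta)\dd t,\quad t\in[0,T],\quad X(0)\sim\nu_0,\quad \theta\sim\mu,
\end{equation}
with $X(t)\in\R^d$ and $\theta\in\R^\ell$. Building on \cite{XS24}, Xia et al.\ \cite{X25} fit a trial law $\hat\mu$, generated by a stochastic neural network (SNN), to $N$ observed trajectories. Their loss $L_{N,\delta}$ groups trajectories whose initial states lie within distance $\delta$ of a given one, and compares the observed and simulated groups in $W_2$ at each time separately. Their main estimate \cite[Theorem 2.2]{X25}, stated for jump-diffusion processes, is
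\begin{equation}\label{old}
\E L_{N,\delta}(\mu,\hat\mu)\le C\big(W_2^2(\mu,\hat\mu)+\delta^2+\E\,\tau_{\max(\ell,4)}(n_1)\big).
\end{equation}
Here $n_1$ is the size of a group and, for real $n\ge1$,
\[
\tau_k(n)=\begin{cases}n^{-1/2},&k<4,\\ n^{-1/2}\log(1+n),&k=4,\\ n^{-2/k},&k>4.\end{cases}
\]
This says that a small loss is necessary for an accurate reconstruction. Whether it is sufficient is raised as a question in \cite[Section 5]{X25}.

Later estimates of Xia and Shen \cite{XS26} cover an entropic version of the local loss and take the anisotropy of the output into account. They compare the empirical and population losses additively, with a bias of order $\delta$. Rates for learning conditional distributions in Wasserstein distance are given in \cite{BCJ,PMK}. These results concern the distribution of the output and do not bound the error in $\mu$.

Recovering a distribution from its time marginals is a problem of tomography, as Zeng et al.\ \cite{Zeng} observed for linear systems. For the family of all linear projections, its stability is well understood. Park and Slep\v{c}ev \cite{PS} compare the sliced $W_2$ distance with a negative Sobolev norm, sharp H\"older comparisons are proved in \cite{CFMW,Zig}, and $k$-plane transforms are treated in \cite{TM}. Stability for curved hypersurfaces is studied in \cite{Bey,HZ}, and instability under limited data in \cite{KRS}. In Eq.~\eqref{ode}, however, the projections are nonlinear and possibly degenerate, and they depend on only $d+1$ variables, namely the time and the initial state. We determine the best stability that such a family can provide.

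We improve Eq.~\eqref{old} in three ways.
\begin{itemize}
\item We remove the term $\delta^2$ and find the sharp sampling error. For ODEs, our bound implies Eq.~\eqref{old}. For noisy systems with $d>\max(\ell,4)$, we show that Eq.~\eqref{old} can fail, and our bound replaces it.
\item We prove a lower bound. For ODEs satisfying a rank condition, and for densities bounded above and below on a small cube,
\begin{equation}\label{two}
c\,W_2^{2+(\ell-d)_+}(\mu,\hat\mu)-C\delta^2\le \E L_{N,\delta}\le C\big(W_2^2(\mu,\hat\mu)+R\big),
\end{equation}
where $R$ is the sampling error. This gives an error bound for minimizers of the loss.
\item We show that the power on the left of Eq.~\eqref{two} cannot be lowered for any smooth $f$. The rank condition can be met whenever $\ell\le2d+1$. If $\ell\ge2d+2$, every power fails for every smooth $f$.
\end{itemize}

Section~\ref{s2} treats the upper bound, Section~\ref{s3} treats the converse, and Section~\ref{s4} lists what remains open. The proofs are in the appendices.

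\section{A sharp bound for the local time-decoupled squared $W_2$ loss function}\label{s2}

Consider the jump-diffusion process
\begin{equation}\label{sde}
\mathrm{d}X=f(X,t;\theta)\dd t+\sigma(X,t;\theta)\dd B_t+\int\beta(X(t^-),z,t;\theta)\,\tilde N(\mathrm{d}t,\mathrm{d}z),
\end{equation}
where $B$ is a Brownian motion and $\tilde N$ is an independent compensated Poisson measure. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $W_2^2(\nu,\nu')$ for the infimum of $\E|Y-Y'|^2$ over couplings of $\nu$ and $\nu'$. The hypotheses are those of \cite[Theorem 2.2]{X25}.

\begin{assumption}\label{ass}
The functions $f,\sigma,\beta$ are continuous, bounded by $K$, and $K$-Lipschitz in $(x,\theta)$. The total jump rate and the sixth moments of $\mu$ and $\hat\mu$ are at most $K$.
\end{assumption}

We call $\varepsilon\in[0,K]$ a \emph{noise level} if $|\sigma|,|\beta|\le\varepsilon$. For ODEs we take $\varepsilon=0$.

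\begin{definition}[\cite{X25}]
Draw $x_1,\dots,x_N$ from $\nu_0$. Let $X_i$ and $\hat X_i$ solve Eq.~\eqref{sde} from $x_i$, with parameters $\theta_i\sim\mu$ and $\hat\theta_i\sim\hat\mu$. All initial states, parameters and driving noises are independent. Put $I_j=\{i:|x_i-x_j|\le\delta\}$ and $n_j=|I_j|$. Let $\nu_j(t)$ and $\hat\nu_j(t)$ be the empirical measures of $(X_i(t))_{i\in I_j}$ and $(\hat X_i(t))_{i\in I_j}$. The \textbf{local time-decoupled squared $W_2$ loss} is
\[
L_{N,\delta}(\mu,\hat\mu)=\frac1N\sum_{j=1}^N\int_0^TW_2^2\big(\nu_j(t),\hat\nu_j(t)\big)\dd t.
\]
\end{definition}

\begin{definition}
Let $P^\mu_{t,x}$ be the law of $X(t)$ when $X(0)=x$ and $\theta\sim\mu$. The \textbf{population loss} is
\[
L(\mu,\hat\mu)=\int\!\!\int_0^TW_2^2\big(P^\mu_{t,x},P^{\hat\mu}_{t,x}\big)\dd t\,\nu_0(\mathrm{d}x).
\]
\end{definition}

Pairing $X_i$ with $\hat X_i$ shows that $\E L_{N,\delta}\le C$, so Eq.~\eqref{old} is trivial for $\delta>1$. We assume $0<\delta\le1$ throughout.

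\begin{theorem}\label{upper}
Let Assumption~\ref{ass} hold. Put $k=\min(d,\ell)$, $s=\min(1,\delta+\varepsilon)$ and
\[
R=\E\big[\tau_k(n_1)+\tau_d(n_1s^{k-d})\big].
\]
There is a constant $C$, depending only on $d,\ell,K,T$, such that
\begin{equation}\label{main}
\tfrac12L(\mu,\hat\mu)-C\delta^2\le\E L_{N,\delta}(\mu,\hat\mu)\le C\big(L(\mu,\hat\mu)+R\big)
\end{equation}
and $L(\mu,\hat\mu)\le CW_2^2(\mu,\hat\mu)$. If $\nu_0$ has compact support, then $R\to0$ as $N\delta^d\to\infty$.
\end{theorem}

The proof is in \ref{pA}. For $\mu=\hat\mu$ and compactly supported $\nu_0$, the upper bound tends to zero at every fixed $\delta$, whereas the right side of Eq.~\eqref{old} stays above $C\delta^2$. The bias is needed only in the lower bound.

For ODEs, Theorem~\ref{upper} implies Eq.~\eqref{old}. This is immediate if $d\le4$. If $d>4$, it follows from
\[
\tau_d(n\delta^{k-d})=(\delta^2)^{1-k/d}(n^{-2/k})^{k/d}\le\delta^2+n^{-2/k}.
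\]
The next result shows that both terms of $R$ are needed.

\begin{theorem}\label{sharp}
Given $d,\ell,T$, there are $K,c>0$ with the following property. For all $N\ge1$, $\delta\in(0,1]$ and $\varepsilon\in[0,1]$, some model satisfying Assumption~\ref{ass} with noise level $\varepsilon$ has $n_1=N$ almost surely and
\[
\E L_{N,\delta}(\mu,\mu)\ge c\Big(N^{-1/2}+N^{-2/k}+(s^{d-k}/N)^{2/d}\Big).
\]
Moreover, one fixed model with $\nu_0$ a point mass satisfies $\E L_{N,\delta}(\mu,\mu)\ge cN^{-2/d}$ for all $N$ and $\delta$.
\end{theorem}

We prove Theorem~\ref{sharp} in \ref{pB}. Its first bound matches $R$ up to a constant if $4\notin\{k,d\}$, and up to a factor $\log(1+N)$ otherwise. Letting $\delta\to0$ in its second bound shows that Eq.~\eqref{old} can fail when $d>\max(\ell,4)$. The proof in \cite[Appendix C]{X25} bounds the sampling error of the states by that of the parameters, and this step omits the sampling of the noise.

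\section{Bounding the parameter error by the loss function}\label{s3}

We now consider the ODE \eqref{ode}. In this section, $f$ is smooth on $\R^d\times\R\times\R^\ell$, and $f$ and each of its derivatives are bounded. The law $\nu_0$ has compact support and dominates a positive multiple of Lebesgue measure on a nonempty open set $O$. Put
\[
U=(0,T)\times O,\qquad m=(\ell-d)_+.
\]
For $u=(t,x)$, let $\Phi_u(\theta)$ be the solution at time $t$ started from $x$. Thus $P^\mu_{t,x}$ is the image measure $(\Phi_u)_\#\mu$.

Fix $b\ge2$. For a closed cube $\Theta\subset\R^\ell$, let $\mathcal D(\Theta)$ consist of the laws whose density with respect to the uniform law on $\Theta$ lies in $[1/b,b]$. Constants may now depend on $f,\nu_0,T,\Theta,b$.

\begin{definition}
The loss is \textbf{coercive of order $p$} on a class of laws if there is a $C$ such that $W_2^p(\mu,\hat\mu)\le CL(\mu,\hat\mu)$ for all $\mu,\hat\mu$ in the class.
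\end{definition}

On a fixed cube, a smaller $p>0$ gives a stronger statement.

\begin{definition}\label{vis}
Fix $\theta_0\in\R^\ell$. Let $S(u)=\partial_\theta\Phi_u(\theta_0)\in\R^{d\times\ell}$ be the sensitivity matrix, and define
\[
G:U\times\R^d\to\R^\ell,\qquad G(u,\eta)=S(u)^\top\eta.
\]
We call $\theta_0$ \textbf{visible} if every $\xi\in\R^\ell\setminus\{0\}$ equals $G(u,\eta)$ at some point where $S(u)$ has rank $\min(d,\ell)$ and the differential of $G$ has rank $\ell$.
\end{definition}

If $\ell\le d$, this only asks that $S(u)$ have rank $\ell$ at one point. If $\ell>2d+1$, it is impossible, since $G$ has $2d+1$ variables.

\begin{theorem}\label{conv}
Let $\theta_0$ be visible, and let $\Theta$ be a sufficiently small cube centered at $\theta_0$.
\begin{enumerate}
\item[(a)] The loss is coercive of order $2+m$ on $\mathcal D(\Theta)$.
\item[(b)] On the class of all laws on $\Theta$, it is coercive of order $2$ if $\ell\le d$, and of order $2\ell+6$ if $\ell>d$.
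\end{enumerate}
Whenever $\ell\le2d+1$, the vector fields $f$ for which $\theta_0$ is visible form a nonempty set that is open in the $C^2$ norm.
\end{theorem}

The proof is in \ref{pC}. Theorems~\ref{upper} and~\ref{conv}(a) together give Eq.~\eqref{two}. The next theorem shows that both the power $2+m$ and the range $\ell\le2d+1$ are optimal. It requires no nondegeneracy of $f$.

\begin{theorem}\label{neg}
For every $f$ as above and every cube $\Theta$, the following hold.
\begin{enumerate}
\item[(a)] The loss is not coercive on $\mathcal D(\Theta)$ of any order $p<2+m$.
\item[(b)] If $\ell\ge2d+2$, it is not coercive on $\mathcal D(\Theta)$ of any order. More precisely, let $\mu$ be uniform on $\Theta$. There are $\mu_D\in\mathcal D(\Theta)$, $D=1,2,\dots$, such that
\[
W_2(\mu,\mu_D)\ge cD^{-2(\ell+1)(d+2)},\qquad L(\mu,\mu_D)=O(D^{-n})\ \text{ for all }n.
\]
If $f$ is real-analytic, then $L(\mu,\mu_D)=O(e^{-cD})$.
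\item[(c)] If $\varepsilon\dd B_t$ is added to Eq.~\eqref{ode}, with $\varepsilon>0$ and $B$ a $d$-dimensional Brownian motion, then the loss is not coercive on $\mathcal D(\Theta)$ of any order, for any $d$ and $\ell$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{neg} in \ref{pD}. By Theorem~\ref{upper}, $\limsup_{N}\E L_{N,\delta}\le CL$ for every $\delta$, so more data or a different $\delta$ cannot remove these obstructions.

Part (b) is a cost of decoupling the times. It applies even when a single trajectory determines $\theta$ with Lipschitz stability, as for a scalar equation with $f=\sum_{j=1}^4\theta_jt^{j-1}$ on the relevant domain. Part (c) is an instance of the known ill-posedness of mixtures with smooth kernels (see \cite{Ng}). We include it to explain why Theorem~\ref{conv} is stated for ODEs.

Finally, we consider training. The algorithm of \cite{X25} draws new simulated trajectories at every step. Its objective is therefore
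\[
\Lambda(\mu')=\E\big[L_{N,\delta}(\mu,\mu')\mid X_1,\dots,X_N\big],
\]
in which the simulated parameters are integrated out.

\begin{corollary}\label{train}
In the setting of Theorem~\ref{conv}, let $\mathcal M$ be a family of laws on $\Theta$, and let $p$ be an order provided by that theorem for a class containing $\mathcal M\cup\{\mu\}$. Suppose that $\hat\mu_N\in\mathcal M$ is a measurable function of the data with $\Lambda(\hat\mu_N)\le\inf_{\mathcal M}\Lambda+\eta_0$. Then
\[
\E W_2^p(\mu,\hat\mu_N)\le C\Big(\inf_{\mu'\in\mathcal M}W_2^2(\mu,\mu')+\eta_0+\delta^2+R+\tau_d(N)\Big).
\]
\end{corollary}

The proof is in \ref{pE}. The last three terms vanish as $\delta\to0$ and $N\delta^d\to\infty$. One may take for $\mathcal M$ the laws of the outputs of an SNN projected onto $\Theta$. The projection is 1-Lipschitz and fixes $\mu$, so the first term is then at most the network approximation error studied in \cite[Section 3]{X25}.

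\section{Summary and conclusions}\label{s4}

We replaced the one-sided estimate \eqref{old} by the two-sided estimates \eqref{main} and \eqref{two}. For smooth ODEs and densities bounded above and below, the best attainable order of coercivity is $2$ for $\ell\le d$ and $2+\ell-d$ for $d<\ell\le2d+1$. No order is attainable for larger $\ell$.

Several questions remain. Theorem~\ref{conv} is local in $\theta$, and a global version would need a hypothesis that separates distant parameter values. We do not claim that the order $2\ell+6$ for arbitrary laws is optimal, or that the rate in Corollary~\ref{train} is minimax. A logarithmic gap remains between Theorems~\ref{upper} and~\ref{sharp} when $k=4$ or $d=4$. It would also be useful to know how comparing joint laws at several times changes the threshold $2d+1$.

\appendix

\section{Proof of Theorem~\ref{upper}}\label{pA}

We use the convexity of $W_2^2$ \cite[Theorem 4.8]{Vil}: random probability measures satisfy $W_2^2(\E\nu,\E\nu')\le\E W_2^2(\nu,\nu')$. The following lemma adapts the multiscale matching of \cite{FG,WB} to a thin neighborhood of a Lipschitz surface.

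\begin{lemma}\label{emp}
Let $k\le d$, $0<s\le1$, and let $g:\R^k\to\R^d$ be $M$-Lipschitz. Let $Y_i=g(V_i)+sZ_i$, $1\le i\le n$, be independent, with $\E|V_i|^6+\E|Z_i|^6\le M$. If $\nu$ is their empirical measure and $\bar\nu=\E\nu$, then
\[
\E W_2^2(\nu,\bar\nu)\le C(d,M)\big(\tau_k(n)+\tau_d(ns^{k-d})\big).
\]
\end{lemma}

\begin{proof}
Translate so that $g(0)=0$. For integers $a\ge0$, put
\[
K_a=\{g(v)+sz:|v|,|z|\le2^a\},\qquad A_a=K_a\setminus K_{a-1},
\]
where $K_{-1}=\emptyset$. Then $|y|\le C2^a$ on $A_a$, and $\bar\nu(A_a)\le C2^{-6a}$.

For $j\ge0$, let $\mathcal Q_{a,j}$ be the partition of $A_a$ by dyadic cubes of side $2^{a-j}$. If $2^{-j}\ge s$, it has at most $C2^{jk}$ cells. Otherwise, cover $K_a$ by $Cs^{-k}$ balls of radius $C2^as$, each of which meets at most $C(2^js)^d$ cubes. In both cases,
\[
|\mathcal Q_{a,j}|\le C(2^{jk}+s^{d-k}2^{jd}).
\]

Put $e_{a,j}=\sum_{Q\in\mathcal Q_{a,j}}|\nu(Q)-\bar\nu(Q)|$. Match as much mass as possible within each cell of level $J$, then match what remains within each cell of level $J-1$, and so on. The first step costs at most $C4^{-J}$. The mass in $A_a$ matched at level $j-1$ is at most $e_{a,j}$, and it moves by at most $C2^{a-j}$. Couple the mass left after level $0$ arbitrarily, using $|y-y'|^2\le2|y|^2+2|y'|^2$. Letting $J\to\infty$ gives
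\[
W_2^2(\nu,\bar\nu)\le C\sum_{a,j\ge0}4^{a-j}e_{a,j}.
\]
By independence, $\operatorname{Var}\nu(Q)\le\bar\nu(Q)/n$. The Cauchy--Schwarz inequality yields
\[
\begin{aligned}
\E e_{a,j}&\le\min\big\{2\bar\nu(A_a),(|\mathcal Q_{a,j}|\bar\nu(A_a)/n)^{1/2}\big\}\\
&\le C2^{-3a}\min\big\{1,(|\mathcal Q_{a,j}|/n)^{1/2}\big\}.
\end{aligned}
\]
Now sum over $a$ and apply $\sum_j4^{-j}\min\{1,(2^{jk}/n)^{1/2}\}\le C\tau_k(n)$ to the pairs $(k,n)$ and $(d,ns^{k-d})$.
\end{proof}

Drive two solutions of Eq.~\eqref{sde} by the same noise and couple their parameters optimally. The It\^o isometry and Gronwall's lemma give
\begin{equation}\label{lip}
W_2\big(P^\mu_{t,x},P^{\hat\mu}_{t,x'}\big)\le C\big(|x-x'|+W_2(\mu,\hat\mu)\big).
\end{equation}
In particular, $L(\mu,\hat\mu)\le CW_2^2(\mu,\hat\mu)$.

Condition on $x_1,\dots,x_N$. The mean of $\nu_j(t)$ is $\bar\nu^\mu_j(t)=n_j^{-1}\sum_{i\in I_j}P^\mu_{t,x_i}$. By the Burkholder--Davis--Gundy and Kunita inequalities \cite[Section 4.4]{App}, the martingale part $M_i$ of $X_i$ satisfies $\E\sup_{t\le T}|M_i(t)|^6\le C\varepsilon^6$.

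If $\ell<d$, let $g(\theta)$ be the solution of Eq.~\eqref{ode} at time $t$ started from $x_j$. This map is $C$-Lipschitz, and Gronwall's lemma gives
\[
\E|X_i(t)-g(\theta_i)|^6\le C(\delta+\varepsilon)^6\le C's^6,\qquad i\in I_j.
\]
So Lemma~\ref{emp} applies with $V_i=\theta_i$. If $\ell\ge d$, it applies with $g(v)=x_j+v$, $V_i=X_i(t)-x_j$ and $Z_i=0$. Since the $n_j$ are identically distributed,
\begin{equation}\label{Delta}
\E\Delta\le CR,\qquad\text{where }\ \Delta=\frac1N\sum_j\int_0^TW_2^2\big(\nu_j(t),\bar\nu_j^\mu(t)\big)\dd t.
\end{equation}
The same holds for the analogous quantity $\hat\Delta$ of the simulated trajectories.

Put $F_{\hat\mu}(x)=\int_0^TW_2^2(P^\mu_{t,x},P^{\hat\mu}_{t,x})\dd t$. The triangle inequality, convexity and the equivalence $i\in I_j\Leftrightarrow j\in I_i$ give
\[
L_{N,\delta}\le3\Delta+3\hat\Delta+\frac3N\sum_iF_{\hat\mu}(x_i)\sum_{j\in I_i}\frac1{n_j}.
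\]
We bound the inner sum by a covering argument familiar from nonparametric regression \cite{Stone}. If $A$ has diameter at most $\delta$ and $x_j\in A$, then $n_j$ is at least the number of sample points in $A$. Hence
\begin{equation}\label{count}
\sum_{j:\,x_j\in A}1/n_j\le1.
\end{equation}
A ball of radius $\delta$ is covered by $C(d)$ such sets, so $\sum_{j\in I_i}1/n_j\le C(d)$. Taking expectations proves the upper bound in Eq.~\eqref{main}.

For the lower bound, Eq.~\eqref{lip} and convexity give $W_2(\bar\nu^\mu_j(t),P^\mu_{t,x_j})\le C\delta$, and likewise for $\hat\mu$. Therefore
\[
\begin{aligned}
W_2^2\big(P^\mu_{t,x_j},P^{\hat\mu}_{t,x_j}\big)&\le2W_2^2\big(\bar\nu^\mu_j(t),\bar\nu^{\hat\mu}_j(t)\big)+C\delta^2\\
&\le2\E\big[W_2^2(\nu_j(t),\hat\nu_j(t))\mid x_1,\dots,x_N\big]+C\delta^2.
\end{aligned}
\]
Integrate in $t$, average over $j$ and take expectations.

Finally, a compact support is covered by $C\delta^{-d}$ sets of diameter $\delta$. Then Eq.~\eqref{count} gives $\E[1/n_1]\le C/(N\delta^d)$, and by Jensen's inequality
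\[
R\le C\,\E n_1^{-1/(d+2)}\le C(N\delta^d)^{-1/(d+2)}.
\]
This completes the proof.

\section{Proof of Theorem~\ref{sharp}}\label{pB}

Let $\chi(y)=\max(0,\min(1,y))$ and take
\[
f(\theta)=(\chi(\theta^1),\dots,\chi(\theta^k),0,\dots,0),\qquad\sigma=\varepsilon d^{-1/2}I,\qquad\beta=0.
\]
Let $\mu$ be uniform on $[0,1]^\ell$. Let $\nu_0$ be the point mass at $0$ if $\varepsilon\ge\delta$, and the uniform law on $[0,\delta/\sqrt d]^d$ otherwise. Then $n_j=N$ for all $j$.

Fix $t\in[T/2,T]$. We have $X_i(t)-\hat X_{i'}(t)=A+Z$, where $A=t(f(\theta_i)-f(\hat\theta_{i'}))$ is independent of $Z$. The vector $A$ lies in $\R^k\times\{0\}$ and has a bounded density there. If $i\ne i'$, the last $d-k$ coordinates of $Z$ have a joint density bounded by $Cs^{k-d}$. Thus $\mathbb P(|A+Z|\le r)$ is at most $Cr^k$ in all cases, and at most $Cr^ds^{k-d}$ if $i\ne i'$. Take
\[
r=c_0\max\big\{N^{-1/k},(s^{d-k}/N)^{1/d}\big\}.
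\]
For a small constant $c_0$, a union bound gives
\[
\mathbb P\Big(\min_{i'}|X_i(t)-\hat X_{i'}(t)|\le r\Big)\le Cr^k+CN\min\{r^k,r^ds^{k-d}\}\le\tfrac12.
\]
Hence $\E W_2^2(\nu_j(t),\hat\nu_j(t))\ge r^2/2$, which gives the last two terms. For $\varepsilon=1$ the model does not depend on $N$ or $\delta$, and this proves the second assertion.

For the first term, take instead $\sigma=0$, $\nu_0$ the point mass at $0$, and $\mu$ uniform on the two points $0$ and $(1,0,\dots,0)$. Then $W_2^2(\nu_j(t),\hat\nu_j(t))=t^2|Y-\hat Y|/N$ for independent $\mathrm{Binomial}(N,1/2)$ variables $Y,\hat Y$, and $\E|Y-\hat Y|\ge c\sqrt N$. The model with the larger expected loss proves the first assertion.

\section{Proof of Theorem~\ref{conv}}\label{pC}

Write $\jp\xi=(1+|\xi|^2)^{1/2}$, $\mathcal Fh(\xi)=\int e^{-i\xi\cdot z}h(\mathrm{d}z)$ and
\[
\|h\|_{-q}^2=\int|\mathcal Fh(\xi)|^2\jp\xi^{-2q}\dd\xi.
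\]
We use two known inequalities for compactly supported probability densities $\varrho,\hat\varrho$ on a Euclidean space. The first is due to Peyre \cite{Pey}, and the second to Loeper \cite{Loe} (see also \cite{Pey}):
\begin{align}
W_2^2(\varrho,\hat\varrho)&\le4\int|F|^2/\varrho&&\text{if }\hat\varrho-\varrho=\dv F\text{ as distributions},\label{pey}\\
\|\varrho-\hat\varrho\|_{-1}^2&\le CM\,W_2^2(\varrho,\hat\varrho)&&\text{if }\varrho,\hat\varrho\le M.\label{loe}
\end{align}
Passing between $W_2$ and Sobolev norms in this way follows the treatment of linear projections in \cite{PS}.

\medskip\noindent\textbf{The case $\ell\le d$.}
Choose $u_0\in U$ with $S(u_0)$ injective. For $u$ near $u_0$ and $\Theta$ small, $\partial_\theta\Phi_u$ is uniformly close to $S(u_0)$ on $\Theta$. Hence $|\Phi_u(\theta)-\Phi_u(\theta')|\ge c|\theta-\theta'|$ on $\Theta$. Pulling couplings back by $\Phi_u$ gives $L\ge cW_2^2(\mu,\hat\mu)$ for all laws on $\Theta$.

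\medskip\noindent\textbf{The case $\ell>d$.}
Write $\Theta=\theta_0+r\Omega$ with $\Omega=[-1,1]^\ell$, and put
\[
\Psi_u(z)=r^{-1}\big(\Phi_u(\theta_0+rz)-\Phi_u(\theta_0)\big),\qquad h_u=(\Psi_u)_\#h.
\]
The next lemma uses the Kuranishi change of variables, as in the theory of generalized Radon transforms \cite{Bey,HZ}.

\begin{lemma}\label{sob}
There is a compact set $U'\subset U$, on which $S$ has rank $d$, with the following property. For each $q>0$ and all sufficiently small $r$, every finite signed measure $h$ on $\Omega$ with $\|h\|_{-q}<\infty$ satisfies
\[
\|h\|_{-q}^2\le C\int_{U'}\int_{\R^d}|\mathcal Fh_u(\eta)|^2\jp\eta^{m-2q}\dd\eta\dd u.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates on cones.} Fix a unit vector $\xi_0$ and a point $(u_0,\eta_0)$ for it as in Definition~\ref{vis}. There $\partial_\eta G$ has rank $d$ and the full differential has rank $\ell$. So we can split the coordinates as $u=(v,w)\in\R^m\times\R^{d+1-m}$ in such a way that $(u,\eta)\mapsto(G(u,\eta),w)$ is a local diffeomorphism at $(u_0,\eta_0)$. The variable $w$ is absent if $m=d+1$.

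Restrict the local inverse to $|\xi|=1$ and extend it so that $u(\xi,w)$ and $\eta(\xi,w)$ are homogeneous in $\xi$ of degrees $0$ and $1$. As $G$ is linear in $\eta$, we obtain a smooth right inverse on $\Gamma\times V$, where $\Gamma$ is an open cone around $\xi_0$ and $V$ is a ball. It is injective, and its Jacobian is nonzero and homogeneous of degree $d-\ell=-m$.

Shrink $\Gamma$ and $V$ so that $u$ stays in a compact subset of $U$ on which $S$ has rank $d$, and so that each derivative of $(u,\eta)$ is bounded on $|\xi|=1$. We may also assume that $|\eta|$ is comparable to $|\xi|$ and the Jacobian to $|\xi|^{-m}$.

Finitely many such cones cover $\R^\ell\setminus\{0\}$. Let $U'$ be the union of the corresponding compact sets. Take a smooth partition of unity, homogeneous of degree $0$, subordinate to the cones. For a member $\chi$ of this partition, define
\[
I_\chi(w)=\int\chi(\xi)\jp\xi^{-2q}\big|\mathcal Fh_{u(\xi,w)}(\eta(\xi,w))\big|^2\dd\xi.
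\]
By a change of variables, the double integral in the lemma is at least $c\int_VI_\chi(w)\dd w$. It therefore suffices to prove, uniformly in $w$ and small $r$, that
\begin{equation}\label{cone}
I_\chi(w)\ge\int\chi(\xi)\jp\xi^{-2q}|\mathcal Fh(\xi)|^2\dd\xi-Cr\|h\|_{-q}^2.
\end{equation}
Indeed, averaging over $w$ and summing over $\chi$ then gives the lower bound $(1-Cr)\|h\|_{-q}^2$.

\emph{Step 2: linearizing the phase.} For $0<\kappa\le1$, put
\[
\omega(\xi)=\jp\xi^{-2q}\jp{\kappa\xi}^{-2\ell},\qquad a=\chi\omega.
\]
Then $\omega$ is integrable, which justifies the uses of Fubini's theorem below. Also $|\partial^\gamma a(\xi)|\le C_\gamma|\xi|^{-|\gamma|}\omega(\xi)$, uniformly in $\kappa$.

For $z,z'\in2\Omega$, we have $\Psi_u(z)-\Psi_u(z')=S_r(z-z')$ with the matrix
\[
S_r=\int_0^1\partial_\theta\Phi_u\big(\theta_0+r(z'+t(z-z'))\big)\dd t.
\]
This matrix is smooth in $(u,z,z',r)$ and equals $S(u)$ at $r=0$. Let $\tilde\chi$ be smooth, homogeneous of degree $0$, supported in $\Gamma$, and equal to $1$ on the support of $\chi$. With $u=u(\xi,w)$ and $\eta=\eta(\xi,w)$, set
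\[
\zeta=\xi+\tilde\chi(\xi)\,(S_r-S(u))^\top\eta.
\]
Since $S(u)^\top\eta=\xi$, on the support of $\chi$ we have
\[
\eta\cdot(\Psi_u(z)-\Psi_u(z'))=\zeta\cdot(z-z').
\]

The map $\xi\mapsto\zeta-\xi$ is homogeneous of degree $1$ with Lipschitz constant $O(r)$. For small $r$, the map $\xi\mapsto\zeta$ is thus a diffeomorphism of $\R^\ell\setminus\{0\}$, and $|\zeta|$ is comparable to $|\xi|$. Its inverse $\Xi(\zeta;z,z',r)$ is smooth and equals $\zeta$ at $r=0$. By homogeneity, each derivative of $\Xi$ in $(z,z',r)$ is $O(|\zeta|)$, and each such derivative of $\det\partial_\zeta\Xi$ is $O(1)$. The mean value theorem in $r$ gives
\[
a(\Xi)\det\partial_\zeta\Xi=a(\zeta)+e(z,z',\zeta),\qquad|\partial^\gamma_{z,z'}e|\le C_\gamma r\,\omega(\zeta).
\]
Expanding the square and changing variables from $\xi$ to $\zeta$, we obtain
\[
I_\chi(w)\ge\int a\,|\mathcal Fh_u(\eta)|^2\dd\xi=\int a\,|\mathcal Fh|^2\dd\zeta+\mathcal E,
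\]
where
\[
\mathcal E=\iiint e(z,z',\zeta)\exp(-i\zeta\cdot(z-z'))\dd\zeta\,h(\mathrm{d}z)h(\mathrm{d}z').
\]

\emph{Step 3: the error term.} Multiply $e$ by a smooth cutoff in $(z,z')$ that equals $1$ on $\Omega^2$ and is supported inside $(2\Omega)^2$. Fourier inversion in $(z,z')$ gives, on $\Omega^2$,
\[
e=\iint\tilde e(y,y',\zeta)\exp(-iy\cdot z+iy'\cdot z')\dd y\dd y',
\]
with $|\tilde e|\le C_nr\jp y^{-n}\jp{y'}^{-n}\omega(\zeta)$ for every $n$. Hence
\[
|\mathcal E|\le C_nr\iiint\frac{|\mathcal Fh(\zeta+y)|\,|\mathcal Fh(\zeta+y')|}{\jp y^{n}\jp{y'}^{n}\jp\zeta^{2q}}\dd\zeta\dd y\dd y'.
\]
Use $\jp\zeta^{-q}\le C\jp y^q\jp{\zeta+y}^{-q}$ and the Cauchy--Schwarz inequality in $\zeta$. With $n>q+\ell$, this gives $|\mathcal E|\le Cr\|h\|_{-q}^2$, uniformly in $\kappa$. Letting $\kappa\to0$ proves Eq.~\eqref{cone}.
\end{proof}

Fix a small $r$, regard $\mu$ and $\hat\mu$ as laws of $z\in\Omega$, and put $h=\hat\mu-\mu$. By the assumption on $\nu_0$,
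\[
\int_{U'}W_2^2\big((\Psi_u)_\#\mu,(\Psi_u)_\#\hat\mu\big)\dd u\le CL.
\]

\emph{Part (a).} Let $\pi_u$ be the orthogonal projection onto $\ker S(u)$. For $u\in U'$, the map $z\mapsto(\Psi_u(z),\pi_uz)$ is within $O(r)$ in $C^1(\Omega)$ of the isomorphism $(S(u),\pi_u)$. So it is bi-Lipschitz, uniformly in $u$. Integrating out the second component shows that $(\Psi_u)_\#\mu$ and $(\Psi_u)_\#\hat\mu$ have uniformly bounded densities. Take $q=1+m/2$, so that $m-2q=-2$. Lemma~\ref{sob} and Eq.~\eqref{loe} give $\|h\|_{-q}^2\le CL$.

Let $\varphi\in H^1(\Omega)$ be the mean-zero solution of $\Delta\varphi=h$ with zero Neumann data, and put $F=\mathbf 1_\Omega\nabla\varphi$. Then $\dv F=h$ on $\R^\ell$. By Poincar\'e's inequality and the extension theorem for $H^1(\Omega)$,
\[
\|F\|_{L^2}^2=-\int h\varphi\le C\|h\|_{-1}\|F\|_{L^2}.
\]
The density of $\mu$ is bounded below and $h$ is bounded. So Eq.~\eqref{pey} and H\"older's inequality give
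\[
W_2(\mu,\hat\mu)\le C\|h\|_{-1}\le C\|h\|_{-q}^{1/q}\|h\|_0^{1-1/q}\le CL^{1/(2q)}.
\]
Since $2q=2+m$, this is (a).

\emph{Part (b).} Take $q=(\ell+3)/2$. Then $\|h\|_{-q}\le C$ and $m-2q=-d-3$. Since
\[
|\mathcal Fh_u(\eta)|\le|\eta|\,W_2\big((\Psi_u)_\#\mu,(\Psi_u)_\#\hat\mu\big),
\]
Lemma~\ref{sob} again gives $\|h\|_{-q}^2\le CL$. A 1-Lipschitz function $g$ on $\Omega$ with $g(0)=0$ extends to a $C$-Lipschitz function supported in $2\Omega$. Mollifying it at scale $\rho\le1$ gives
\[
\Big|\int g\dd h\Big|\le C\rho+C\rho^{1-q}\|h\|_{-q}.
\]
Choose $\rho=c\|h\|_{-q}^{1/q}$. By the Kantorovich--Rubinstein formula,
\[
W_2^2(\mu,\hat\mu)\le CW_1(\mu,\hat\mu)\le CL^{1/(\ell+3)},
\]
which is (b).

\medskip\noindent\textbf{Existence and openness.}
Every $S\in C_c^\infty(U;\R^{d\times\ell})$ is a sensitivity matrix. To see this, take $f(x,t;\theta)=\partial_tS(t,x)g(\theta)$, where $g\in C_c^\infty(\R^\ell;\R^\ell)$ equals $\theta-\theta_0$ near $\theta_0$. Then $f(\cdot,\cdot;\theta_0)=0$, and the variational equation gives $\partial_\theta\Phi_{(t,x)}(\theta_0)=S(t,x)$. For $\ell\le d$, it suffices to choose $S$ of rank $\ell$ at one point.

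Let $1\le m\le d+1$, and choose $\ell$ disjoint closed cubes in $U$. On the $i$th cube, take affine coordinates $y\in[-2,2]^{d+1}$. List the standard basis of $\R^\ell$ as $e_1',\dots,e_\ell'$ with the $i$th vector first, and define
\[
S(u)^\top\eta=\sum_{j=1}^d\eta_je_j'+\eta_1\sum_{j=1}^my_je_{d+j}'.
\]
If the largest coordinate of $\xi\ne0$ in absolute value is the $i$th, then $\xi$ is attained with $\eta_1\ne0$ and $|y_j|\le1$. Both rank conditions hold there. Any extension of $S$ in $C_c^\infty(U)$ therefore makes $\theta_0$ visible.

Finally, a $C^2$-small change of $f$ changes $G$ by a $C^1$-small amount on compact sets. By the inverse function theorem, each unit vector has a neighborhood that is still attained, with both rank conditions, after any sufficiently small change. Compactness of the sphere and homogeneity in $\eta$ give openness.

\section{Proof of Theorem~\ref{neg}}\label{pD}

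Throughout, $\mu$ is uniform on $\Theta$ and $\hat\mu=(1+h)\mu$, where $h$ is Lipschitz on $\Theta$, has mean zero and satisfies $|h|\le1/2$. Then $\hat\mu\in\mathcal D(\Theta)$. Using $h$ as a test function gives
\begin{equation}\label{test}
W_2(\mu,\hat\mu)\ge W_1(\mu,\hat\mu)\ge\frac{1}{\Lip(h)}\int h^2\dd\mu.
\end{equation}
Translating and rescaling $\Theta$ affects only constants.

\medskip\noindent\textbf{Part (a).}
If $m=0$, the claim follows from $L\le CW_2^2$. Let $m>0$ and $\Theta=[0,1]^\ell$. For an integer $\lambda$, divide $\Theta$ into $\lambda^\ell$ cubes $Q$ of side $1/\lambda$. We perturb $\mu$ on these cubes with random signs. The perturbations then cancel along the fibers of $\Phi_u$, and the next lemma controls this cancellation even near critical points.

We use the following fact \cite[Chapter 5]{YC}. For a semialgebraic family $(A_a)$ of subsets of $\R^\ell$, there is a $C$ such that
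\begin{equation}\label{vol}
\mathcal H^q(A_a\cap Q)\le C\,\mathrm{side}(Q)^q
\end{equation}
for every cube $Q$, whenever $\dim A_a\le q$. Here $\mathcal H^q$ is Hausdorff measure. The semialgebraic section below is a device from Yomdin's quantitative Sard theorem \cite{YC}.

\begin{lemma}\label{fib}
Let $P:\R^\ell\to\R^d$ be a polynomial map of degree at most $D$, and suppose that $J=\det(\nabla P\,\nabla P^\top)^{1/2}$ is not identically zero. Then each $P_\#(\mathbf 1_Q\dd\theta)$ has a density $\varrho_Q$, and
\[
\int_{\R^d}\max_Q\varrho_Q(y)\dd y\le C(D,\ell)\lambda^{-m}.
\]
\end{lemma}

\begin{proof}
The zero set of $J$ is null, so the coarea formula gives
\[
\varrho_Q(y)=\int_{Q\cap P^{-1}(y)}J^{-1}\dd\mathcal H^m.
\]
Let $Y$ be the set of regular values of $P$ in $P(\Theta)$. By Sard's theorem, $P(\Theta)\setminus Y$ is null. For $y\in Y$, let $j(y)>0$ be the minimum of $J$ on $\Theta\cap P^{-1}(y)$. Eq.~\eqref{vol} gives $\varrho_Q(y)\le C\lambda^{-m}/j(y)$.

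For each $y\in Y$, choose the lexicographically smallest point at which this minimum is attained, and let $\Sigma\subset\Theta$ be the set of these points. By the Tarski--Seidenberg theorem, the sets $\Sigma$ form a semialgebraic family indexed by the coefficients of $P$. Since $P$ maps $\Sigma$ bijectively onto $Y$, we have $\dim\Sigma\le d$. Thus $\mathcal H^d(\Sigma)\le C$ by Eq.~\eqref{vol}.

The set $\Sigma$ is a finite union of $C^1$ manifolds. The $d$-dimensional Jacobian $J_\Sigma$ of $P|_\Sigma$ is at most $J$, by the Cauchy--Binet formula. The area formula now gives
\[
\int_Y\frac{\mathrm{d}y}{j(y)}=\int_\Sigma\frac{J_\Sigma}{J}\dd\mathcal H^d\le C.\qedhere
\]
\end{proof}

Fix $v\in C_c^\infty((0,1)^\ell;\R^\ell)$ with $\dv v\not\equiv0$ and $|\dv v|\le1/2$. Let $\theta_Q$ be the lower corner of $Q$, and put
\[
v_Q(\theta)=\lambda^{-1}v(\lambda(\theta-\theta_Q)),\qquad g=\sum_Q\epsilon_Q\dv v_Q,
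\]
where the $\epsilon_Q$ are independent uniform signs.

For $P$ as in Lemma~\ref{fib}, let $F_Q$ be the density of the vector measure $P_\#(\nabla P\,v_Q\dd\theta)$. Integration by parts and the chain rule give $P_\#(g\mu)=\dv\sum_Q\epsilon_QF_Q$. Also $|F_Q|\le CM\lambda^{-1}\varrho_Q$, where $M=\sup_\Theta|\nabla P|$. By Eq.~\eqref{pey}, independence of the signs and Lemma~\ref{fib},
\begin{equation}\label{rand}
\begin{aligned}
\E W_2^2\big(P_\#\mu,P_\#((1+g)\mu)\big)&\le CM^2\lambda^{-2}\int\frac{\sum_Q\varrho_Q^2}{\sum_Q\varrho_Q}\\
&\le C_DM^2\lambda^{-2-m}.
\end{aligned}
\end{equation}
For $D\ge1$, the maps with $J\not\equiv0$ are dense among polynomial maps of degree at most $D$. So the final bound in Eq.~\eqref{rand} holds for all of them, by continuity.

To pass to smooth maps, fix $D$ and put $\rho=\lambda^{-(2+m)/(2D)}$. Let $h(\theta)=g(\theta/\rho)$ on $[0,\rho]^\ell$, and $h=0$ elsewhere. Let $P_u$ be the Taylor polynomial of degree $D$ of $z\mapsto\Phi_u(\rho z)$ at $0$. Uniformly for $z\in\Theta$ and $u\in[0,T]\times\operatorname{supp}\nu_0$,
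\[
|\Phi_u(\rho z)-P_u(z)|\le C_D\rho^D,\qquad|\nabla P_u(z)|\le C_D.
\]
The laws $\mu$ and $\hat\mu$ agree outside $[0,\rho]^\ell$. Leaving that mass in place and applying Eq.~\eqref{rand} to the rest gives
\[
\E L(\mu,\hat\mu)\le C_D\rho^\ell(\rho^{2D}+\lambda^{-2-m})\le2C_D\lambda^{-2-m}.
\]
Some choice of signs attains this bound. For every choice, Eq.~\eqref{test} gives $W_2(\mu,\hat\mu)\ge c\rho^{\ell+1}/\lambda$. As $\lambda\to\infty$, coercivity of order $p$ therefore forces
\[
p\Big(1+\frac{(\ell+1)(2+m)}{2D}\Big)\ge2+m.
\]
Letting $D\to\infty$ gives $p\ge2+m$.

\medskip\noindent\textbf{Part (b).}
We approximate the flow by a polynomial family and construct a perturbation that this family cannot detect. Finding a differential equation by counting coefficients goes back to the work of Hilbert and Ostrowski on superpositions \cite{Ost}. Differential equations as obstructions to identifying a mixing measure are studied in \cite{LBRH}.

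Take $\Theta=[-1,1]^\ell$ and a box $\mathcal U\supset[0,T]\times\operatorname{supp}\nu_0$. Truncate the tensor Chebyshev series of $(u,\theta)\mapsto\Phi_u(\theta)$ on $\mathcal U\times\Theta$. This gives a polynomial map $P_u(\theta)$ of degree at most $D$ in each variable. Its uniform error $e_D$ decays faster than every power of $D$. If $f$ is real-analytic, then so is $\Phi$, and $e_D=O(e^{-cD})$.

For multi-indices with $|\gamma|\le n$, write
\[
\partial_\theta^\gamma e^{\eta\cdot P_u(\theta)}=q_\gamma(\theta,u,\eta)\,e^{\eta\cdot P_u(\theta)}.
\]
The polynomial $q_\gamma$ has degree at most $n$ in each coordinate of $\eta\in\R^d$, and at most $nD$ in each coordinate of $u$ and $\theta$. We seek real polynomials $c_\gamma(\theta)$, of degree at most $nD$ in each variable, such that
\begin{equation}\label{ann}
\sum_{|\gamma|\le n}c_\gamma(\theta)q_\gamma(\theta,u,\eta)\equiv0.
\end{equation}
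This is a homogeneous linear system. Since $\ell\ge2d+2$, the ratio of the number of unknowns to the number of equations is at least
\[
\frac{\binom{n+\ell}{\ell}(nD+1)^\ell}{(n+1)^d(nD+1)^{d+1}(2nD+1)^\ell}\ge c\,\frac{n^{\ell-2d-1}}{D^{d+1}}\ge\frac{cn}{D^{d+1}}.
\]
So there is a nonzero solution with $n=C_0D^{d+1}$, for a large integer $C_0$ independent of $D$.

Put $w(\theta)=\prod_i(1-\theta_i^2)^n$ and
\[
\mathcal Aa=\sum_{|\gamma|\le n}(-1)^{|\gamma|}\partial^\gamma(c_\gamma wa)=\sum_{|\gamma|\le n}b_\gamma\,\partial^\gamma a.
\]
If $\gamma$ has maximal length among the indices with $c_\gamma\ne0$, then $b_\gamma=\pm c_\gamma w\ne0$. Now choose $\gamma$ of minimal length with $b_\gamma\ne0$, and take $a=\theta^\gamma$. Then $h=\mathcal Aa=\gamma!\,b_\gamma$ is a nonzero polynomial. Its degree in each variable is at most $M=nD+3n\le CD^{d+2}$.

All derivatives of $w$ of order less than $n$ vanish on $\partial\Theta$. Integration by parts and Eq.~\eqref{ann} therefore give
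\[
\int_\Theta h(\theta)e^{\eta\cdot P_u(\theta)}\dd\theta=0\qquad\text{for all }u,\eta.
\]
Taking $\eta=0$ shows that $h$ has mean zero. Rescale it so that $\sup_\Theta|h|=1/2$, and put $\mu_D=(1+h)\mu$. The compactly supported laws $(P_u)_\#\mu$ and $(P_u)_\#\mu_D$ have the same Laplace transform, so they coincide. Hence
\[
L(\mu,\mu_D)\le4Te_D^2.
\]

Markov's inequality for polynomials gives $\sup_\Theta|\partial_ih|\le M^2/2$ for each $i$. Thus $\Lip(h)\le CM^2$, and $|h|\ge1/4$ on a subset of $\Theta$ of volume at least $cM^{-2\ell}$. By Eq.~\eqref{test},
\[
W_2(\mu,\mu_D)\ge cM^{-2\ell-2}\ge c'D^{-2(\ell+1)(d+2)}.
\]
The last two displays prove (b).

\medskip\noindent\textbf{Part (c).}
By Girsanov's theorem, the solution started from $x$ has the law of $x+\varepsilon B$ weighted by
\[
Z_{x,\theta}=\exp\Big(\frac1\varepsilon\int_0^Tf_t\cdot\mathrm{d}B_t-\frac1{2\varepsilon^2}\int_0^T|f_t|^2\dd t\Big),\quad f_t=f(x+\varepsilon B_t,t;\theta).
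\]
Since $f$ and its derivatives are bounded, $\theta\mapsto Z_{x,\theta}$ is smooth with values in $L^2(\mathbb P)$, and each derivative is bounded uniformly in $x$.

Choose a nonzero smooth function $a$ supported in the interior of $\Theta$, with $|a|\le1/4$. For large $\lambda$, put $h=\lambda^{-1}\partial_1(a\sin\lambda\theta_1)$. By repeated integration by parts, $Y_x=\int Z_{x,\theta}h\dd\mu$ has $L^2$ norm $O(\lambda^{-n})$ for every $n$, uniformly in $x$. Leaving the common mass in place gives
\[
\begin{aligned}
W_2^2\big(P^\mu_{t,x},P^{\hat\mu}_{t,x}\big)&\le2\int|y-x|^2\,\big|P^\mu_{t,x}-P^{\hat\mu}_{t,x}\big|(\mathrm{d}y)\\
&\le2\varepsilon^2\E\big[|B_t|^2|Y_x|\big]=O(\lambda^{-n}).
\end{aligned}
\]
Eq.~\eqref{test} gives $W_2(\mu,\hat\mu)\ge c/\lambda$, which proves (c).

\section{Proof of Corollary~\ref{train}}\label{pE}

We use the notation of \ref{pA}, and write $\nu_0^N$ for the empirical measure of the $x_j$. By Eq.~\eqref{lip}, the function $F_{\mu'}^{1/2}$ is $C$-Lipschitz, uniformly in $\mu'$. Hence
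\[
L(\mu,\mu')\le\frac2N\sum_jF_{\mu'}(x_j)+CW_2^2(\nu_0,\nu_0^N).
\]
By the triangle inequality,
\[
W_2\big(P^\mu_{t,x_j},P^{\mu'}_{t,x_j}\big)\le C\delta+W_2\big(\bar\nu^\mu_j(t),\nu_j(t)\big)+W_2\big(\nu_j(t),\bar\nu^{\mu'}_j(t)\big).
\]
By convexity, the square of the last term is at most the conditional expectation of $W_2^2(\nu_j(t),\hat\nu_j(t))$ given the data, when the simulated parameters have law $\mu'$. Thus, for all $\mu'\in\mathcal M$ simultaneously,
\[
L(\mu,\mu')\le C\big(\Lambda(\mu')+\Delta+\delta^2+W_2^2(\nu_0,\nu_0^N)\big).
\]
Take $\mu'=\hat\mu_N$ and apply coercivity. Eq.~\eqref{Delta} gives $\E\Delta\le CR$, and Lemma~\ref{emp} gives $\E W_2^2(\nu_0,\nu_0^N)\le C\tau_d(N)$. Finally, by Theorem~\ref{upper},
\[
\begin{aligned}
\E\Lambda(\hat\mu_N)&\le\inf_{\mu'\in\mathcal M}\E L_{N,\delta}(\mu,\mu')+\eta_0\\
&\le C\Big(\inf_{\mu'\in\mathcal M}W_2^2(\mu,\mu')+R\Big)+\eta_0.
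\end{aligned}
\]
Combining these bounds proves the corollary.

\end{document}
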